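# ATTAINABLE PEAK TEMPERATURES IN A QUASILINEAR PARABOLIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth bounded body in $\mathbb R^n$, initially at temperature zero, is heated by a given nonnegative flux that does not decrease in time. The temperature obeys $y_t=\Delta\Phi(y)$. The control is the continuous, strictly increasing function $\Phi$, whose derivative, possibly degenerate or singular, is the conductivity. We prove that every continuous, strictly increasing function that starts at zero and stays strictly above the mean temperature is the peak temperature for some $\Phi$. These conditions are necessary whenever $\Phi$ is locally Lipschitz. For a rod with constant flux at one end and no flux at the other, we characterize the peak temperatures of measurable conductivities lying between positive constants. In this class the peak temperature determines $\Phi$ on the attained range with Lipschitz stability, and every local minimum of the unpenalized least-squares functional is global.

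**AMS Subject Classification:** 35R30, 35K59, 49J20, 93B03

**Key Words:** optimal control, quasilinear parabolic equation, attainable set, existence and uniqueness theorems

## 1. Introduction

A temperature-dependent conductivity is commonly determined by fitting a boundary temperature under a known heat flux. Chavent and Lemonnier [2] proved that a least-squares problem of this kind has a minimizer. Farag, Talaat and Kamal [1] study a penalized functional with controls in balls of $l_2$. They state existence, and uniqueness for a dense set of reference controls. (Their existence argument applies the Weierstrass theorem to noncompact balls. No result of [1] is used here.) Such theorems leave open the underlying question: *which temperature histories can be produced by choosing the conductivity?*

Most work on the inverse problem assumes that the data come from some conductivity. Uniqueness in one dimension was studied by monotonicity methods in [4, 5], and by Lorenzi [6] for a coefficient already known on an interval. Stationary and slowly varying experiments are treated in [7], and stability from families of experiments in [9]. Kaltenbacher and Rundell [8] propose fixed point schemes and prove a local contraction theorem for final-time data and large times. The closest global existence result that we know is due to Cannon and DuChateau [3], under a proportionality assumption that makes the equation linear. We know of no description of the attainable data in the nonlinear case; see the survey [10].

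In this work we give such a description for an isotropic equation without convection or sources. The initial temperature is constant, and the flux is nonnegative and nondecreasing in time. We observe the peak temperature, which for a uniformly heated ball is the boundary temperature. Theorem 3.3 shows that every continuous, strictly increasing curve that starts at the initial temperature and stays strictly above the mean is attained. This holds in every dimension and on every finite time interval, provided degenerate and singular conductivities are admitted. Thus the nonconvex control problem reduces to a projection onto an explicit convex set.

For a rod under constant flux, Theorems 4.1 and 4.3 give existence, uniqueness and stability for conductivities lying between positive constants.

## 2. Formulation of the Problem

Let $D\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and exterior normal $\nu$. Put $\Omega=D\times(0,T]$ and $S=\Gamma\times(0,T]$. The state equation is

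$$y_t=\Delta\Phi(y)\ \text{ in }\Omega,\qquad y(x,0)=0,\qquad \partial_\nu\Phi(y)=g\ \text{ on }S.\tag{1}$$

With $\lambda=\Phi'$, this is the system of [1] for $\lambda_i=\lambda$, $B_i=0$, $f=0$.

**Assumption 2.1.** The flux $g$ is Lipschitz, nonnegative and nondecreasing in $t$, and $\int_\Gamma g(\zeta,t)\,d\zeta>0$ for $t>0$.

**Definition 2.1.** A *law* is a continuous, strictly increasing function $\Phi:(0,\infty)\to\mathbb R$. We set $\Phi(0)=\Phi(0+)\ge-\infty$. For $0<\nu_0\le\mu_0$, let $V(\nu_0,\mu_0)$ consist of the laws $\Phi(s)=\int_0^s\lambda$ with measurable $\nu_0\le\lambda\le\mu_0$. A law is *regular* if it lies in some $V(\nu_0,\mu_0)$, and *smooth* if in addition $\lambda\in C^\infty[0,\infty)$.

**Definition 2.2.** A *solution* of (1) is a nonnegative $y\in L_\infty(\Omega)\cap C([0,T];L_1(D))$ such that $y(0)=0$, the function $w=\Phi(y)$ is bounded for $t\ge\tau$ whenever $\tau>0$, and

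$$\int_D\big(y(t)-y(\tau)\big)\eta\,dx=\int_\tau^t\Big(\int_Dw\,\Delta\eta\,dx+\int_\Gamma g\eta\,d\zeta\Big)dt',\qquad0<\tau<t\le T,\tag{2}$$

for all test functions $\eta\in C^2(\overline D)$ with $\partial_\nu\eta=0$.

Below, $\sup$ over $D$ means the essential supremum. The *peak temperature* is $h_\Phi(t)=\sup y(t)$, and we write $M(t)=\sup w(t)=\Phi(h_\Phi(t))$. Taking $\eta=1$ shows that the mean temperature does not depend on the law. It equals

$$m(t)=\frac1{|D|}\int_0^t\int_\Gamma g\,d\zeta\,dt'.$$

**Definition 2.3.** $H$ is the convex set of continuous, strictly increasing functions $h$ on $[0,T]$ with $h(0)=0$ and $h(t)>m(t)$ for $0<t\le T$.

Given $f_0\in L_2(0,T)$ and $r_2>m(T)$, the control problem is to minimize

$$J(\Phi)=\int_0^T[h_\Phi(t)-f_0(t)]^2dt\quad\text{subject to (1) and }y\le r_2.\tag{3}$$

If $D$ is a ball, $g=g(t)$ and $\Phi$ is regular, Lemma 3.1 below shows that $w(t)$ is radial and subharmonic. Then $y|_S=h_\Phi$, and (3) is equivalent to minimizing the boundary functional $J_0$ of [1].

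Besides classical linear theory, we use three known results. In the first two, $a(x,t)$ is measurable and $\nu_0\le a\le\mu_0$.

**(A)** The energy solution of $y_t=\operatorname{div}(a\nabla y)$, $a\partial_\nu y=g$, $y(0)=0$ is nonnegative and Hölder continuous on $\overline\Omega$. The exponent and the bound on the norm depend on $a$ only through $\nu_0,\mu_0$ [11, 12].

**(B)** If $e\in W^{2,1}_{n+1}$ is continuous on a closed bounded cylinder and $e_t\le a\Delta e$ a.e., then $e$ does not exceed the maximum of $e_+$ on the parabolic boundary [13, Theorem 7.1].

**(C)** The Neumann heat semigroup $P_\varepsilon$ of $D$ has a positive continuous kernel on $\overline D\times\overline D$. For $\varepsilon\le1$ the kernel is at most $C\varepsilon^{-n/2}\exp(-|x-x'|^2/C\varepsilon)$ [14, Chapter 3].

## 3. The Existence Theorem

We first fit finitely many values of the peak temperature and then pass to the limit. The ellipticity constants are lost in this limit, so the main estimates must be independent of the law.

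We begin with the classical duality argument; see [15, Chapter 6].

**Lemma 3.1.** *For each law, problem (1) has at most one solution, and this solution is nondecreasing in $t$.*

*Proof.* Let $y_1,y_2$ satisfy (2) on $[\tau,t]$ with the same law and with fluxes $g_1\le g_2$. Put $e=y_1-y_2+w_1-w_2$ and write $w_1-w_2=Ae$, where $0\le A\le1$. Choose smooth $A_\varepsilon\in[\varepsilon,1-\varepsilon]$ with $\|A-A_\varepsilon\|_{L_2}\le C\varepsilon$. For $\chi\in C_0^\infty(D)$, $0\le\chi\le1$, solve backwards

$$(1-A_\varepsilon)\eta_t+A_\varepsilon\Delta\eta=0,\qquad\partial_\nu\eta=0,\qquad\eta(t)=\chi.$$

Then $0\le\eta\le1$ and $\iint\frac{A_\varepsilon}{1-A_\varepsilon}|\Delta\eta|^2\le\frac12\|\nabla\chi\|_{L_2}^2$. The form of (2) with time-dependent test functions gives

$$\int_D(y_1-y_2)(t)\chi\le\int_D(y_1-y_2)_+(\tau)+\iint e\,\frac{A-A_\varepsilon}{1-A_\varepsilon}\,\Delta\eta .$$

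The last term is $O(\sqrt\varepsilon)$. Hence $\int_D(y_1-y_2)_+$ is nonincreasing. Apply this to two solutions, and to the pair $y$, $y(\cdot+\delta)$, and let $\tau\to0$. ∎

In particular the problem is *causal*: changing a law above a level $s$ does not change the solution while $h_\Phi\le s$.

The set $V(\nu_0,\mu_0)$ is compact under locally uniform convergence, and smooth laws are dense in it. For smooth laws, (A) and Schauder's fixed point theorem give a solution. The Arzelà–Ascoli theorem, the energy estimate and Lemma 3.1 then give:

**(D)** Every $\Phi\in V(\nu_0,\mu_0)$ has a solution. It belongs to $L_2(0,T;W_2^1(D))$, and the map $\Phi\mapsto y$ is continuous from $V(\nu_0,\mu_0)$ to $C(\overline\Omega)$.

Let $\mathcal S$ be the closed set of all $v\in L_1(D)$ such that $\int_Dv\Delta\eta+\|g\|_\infty\int_\Gamma\eta\ge0$ for every nonnegative test function. Its elements are subharmonic in $D$. For any solution, the time averages of $w$ lie in $\mathcal S$ by Lemma 3.1. Since $w\in C((0,T];L_1)$, we have $w(t)\in\mathcal S$ for all $t>0$. The next statement is a Neumann version of Hartogs' lemma.

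**Lemma 3.2.** *The functional $v\mapsto\sup v$ is finite and $L_1$-continuous on $\mathcal S$, and $\int_D(\sup v-v)\le C$ there. A subset of $\mathcal S$ on which $|\sup v|$ is bounded is relatively compact in $L_1(D)$.*

*Proof.* Take $\eta=P_r\chi$ with $0\le\chi\in C_0^\infty(D)$. By (C), $\frac d{dr}\int_D\chi P_rv\ge-Cr^{-1/2}\|\chi\|_{L_1}$. Therefore

$$v\le P_\varepsilon v+C\sqrt\varepsilon,\qquad0<\varepsilon\le1.\tag{4}$$

It follows that $\sup v<\infty$ and

$$|\sup v_1-\sup v_2|\le C\sqrt\varepsilon+C\varepsilon^{-n/2}\|v_1-v_2\|_{L_1}.$$

Next, $c\int_D(\sup v-v)\le P_1(\sup v-v)\le\sup v-v+C$ a.e. The essential infimum of the right side is $C$, which gives the integral bound. Finally, $v$ and $P_\varepsilon v$ have the same mean, so (4) gives $\|v-P_\varepsilon v\|_{L_1}\le C\sqrt\varepsilon$. Since $P_\varepsilon$ is compact on $L_1$, the last assertion follows. ∎

By Chebyshev's inequality, $|\{y(t)\le s\}|\ge|D|(1-m(t)/s)$. Lemma 3.2 therefore yields, with $C$ independent of the law,

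$$M(t)-\Phi(s)\le\frac{Cs}{s-m(t)}\qquad\text{for }s>m(t).\tag{5}$$

The central step is a strong maximum principle for arbitrary monotone graphs. It will prevent a limit of laws from being constant on an interval. We integrate in time, as in the Baiocchi–Duvaut transformation, and finish with an argument of the type used for Radó's theorem.

**Theorem 3.1.** *Let $\gamma:\mathbb R\to\mathbb R$ be bounded and nondecreasing, and let $0<t_1<t_2\le T$. Let $y,w$ be bounded on $D\times[t_1,t_2]$ and nondecreasing in $t$. Suppose that they satisfy (2) there and that, for each $t$,*

$$\gamma(w-)\le y\le\gamma(w+)\quad\text{a.e. in }D.\tag{6}$$

*Then $\sup w(t_1)<\sup w(t_2)$.*

*Proof.* Suppose that $\sup w(t)$ equals a constant $M$ on $[t_1,t_2]$. Fix $a\in(t_1,t_2)$ and put

$$v=\frac1{a-t_1}\int_{t_1}^aw\,dt,\qquad Z(t)=\int_a^t(w-v)\,dt'\quad(a\le t\le t_2).$$

By (2) and elliptic regularity, $v$ and $Z(t)$ are bounded in $W_p^2(D)$ for each $p<\infty$. In particular they belong to $C^1(\overline D)$, and $Z$ is jointly continuous. We have $w(t_1)\le v\le w(a)$, $\Delta v\ge0$ and $\int_D\Delta v>0$. Also $\Delta Z=y(t)-y(a)-(t-a)\Delta v$. Using (6) and the monotonicity of $g$, we obtain

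$$Z_t\ge0,\qquad\partial_\nu Z\ge0,\qquad\Delta Z\le\gamma((v+Z_t)+)-\gamma(v-).\tag{7}$$

The maximum of $v$ is $M$. By the strong maximum principle and Hopf's lemma, it is attained at some $x^*\in\Gamma$ with $\partial_\nu v(x^*)>0$. Since $0\le Z\le(t-a)(M-v)$, we have $Z(x^*,\cdot)=0$. Define the upper semicontinuous waiting time

$$\theta(x)=\max\{t\in[a,t_2]:Z(x,t)=0\}.$$

*Step 1: a barrier.* Let $B_r$ denote balls with a common centre $x_0$, and set

$$\omega(r)=\gamma\big((\max\nolimits_{\overline B_r}v)+\big)-\gamma\big((\min\nolimits_{\overline B_r}v)-\big).$$

Suppose that $B_{3\rho}\subset D$, that $|\nabla v|\ge c_0>0$ on $B_{3\rho}$, and that $\theta<t_0<t_2$ on $\overline B_\rho$. Let $[k_1,k_2]$ be the range of $v$ on $\overline B_{3\rho}$. Let $\xi$ be harmonic in $G=B_{3\rho}\setminus\overline B_\rho$, equal to $1$ on the inner sphere and to $0$ on the outer one. We claim that for any $\omega'>\omega(3\rho)$ and all small $\delta>0$,

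$$Z\ge\delta\big[(t-t_0)\xi-3c_0^{-2}\omega'(k_2-v)\big]\quad\text{on }\overline G\times[t_0,t_2].\tag{8}$$

Define $F$ by

$$F''(k)=c_0^{-2}[\gamma(k+2\delta)-\gamma(k-\delta)],\qquad F'(k_1)=0,\qquad F(k_2)=0.$$

For small $\delta$ we have $0\le F'\le3\delta c_0^{-2}\omega'$ and $F\le0$ on $[k_1,k_2]$. Put $e=\delta(t-t_0)\xi+F(v)-Z$. Since $Z$ has a positive minimum on $\overline B_\rho\times[t_0,t_2]$, for small $\delta$ we have $e\le0$ on the parabolic boundary of $G\times(t_0,t_2)$.

At almost every point where $e_t\ge0$ we have $Z_t\le\delta$. There (7) gives

$$\Delta Z\le\gamma(v+2\delta)-\gamma(v-\delta)\le F''(v)|\nabla v|^2+F'(v)\Delta v,$$

that is, $\Delta e\ge0$. Thus $e^\varepsilon=e+\varepsilon(|x|^2-t)$ satisfies, almost everywhere, either $e^\varepsilon_t\le-\varepsilon$ or $\Delta e^\varepsilon\ge\varepsilon$. Both derivatives are bounded in absolute value by some $C$. Hence $e_t^\varepsilon\le\alpha\Delta e^\varepsilon$ with a measurable $\alpha$ taking the values $\varepsilon/C$ and $C/\varepsilon$. Applying (B) and letting $\varepsilon\to0$, we get $e\le0$. This implies (8).

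*Step 2: $\theta$ is locally constant on $\{x\in D:\nabla v\ne0\}$.* We have $\xi\ge c(n)>0$ on $\overline B_{2\rho}\setminus B_\rho$, and $k_2-v\le C\rho$. So (8) gives, locally uniformly in this set,

$$\max_{\overline B_{2\rho}}\theta\le\max_{\overline B_\rho}\theta+C\rho\,\omega(3\rho).$$

(This is trivial if the maximum on the right is $t_2$.) Sum over $\rho=2^{-j}r$, $j\ge1$, and use upper semicontinuity:

$$\max_{\overline B_r}\theta\le\theta(x_0)+Cr\,\omega(2r).$$

Therefore $\theta$ is locally Lipschitz. Its gradient vanishes at every point of differentiability $x_0$ such that $\gamma$ is continuous at $v(x_0)$. This covers almost every $x_0$, because $\gamma$ has countably many jumps and the level sets of $v$ are null where $\nabla v\ne0$.

*Step 3: the contradiction.* Let $U$ be the component of $\{x\in D:\nabla v\ne0\}$ containing the points of $D$ near $x^*$. Suppose that the constant value of $\theta$ on $U$ is less than some $t_0<t_2$. Apply (8) at $t=t_2$ to a small ball $B_{3\rho}\subset U$ tangent to $\Gamma$ at $x^*$. Both sides vanish at $x^*$, so

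$$\partial_\nu Z(x^*,t_2)\le\delta\big[-c(t_2-t_0)/\rho+C\big],$$

with $c,C>0$ independent of $\rho$. For small $\rho$ this contradicts (7).

Hence $Z=0$ on $U\times[a,t_2]$. By monotonicity and the definition of $v$, it follows that $w=v$ a.e. on $U\times(t_1,t_2)$. Then $y=\gamma(v)$ a.e. there, and (2) gives $\Delta v=0$ in $U$.

The continuous field $\nabla v\in W_p^1(D)$ vanishes on $D\cap\partial U$. Hence $X=1_U\nabla v$ belongs to $W_p^1(D)$ and has derivative $1_UD^2v$. Its curl and divergence vanish, so it is harmonic, and thus analytic, in $D$. As $X\not\equiv0$, its zero set $D\setminus U$ is null. Then $\int_D\Delta v=0$, a contradiction. ∎

**Corollary 3.1.** *Let $y_j\le R$ be solutions on $[0,b]$ for laws $\Phi_j$. Suppose that the sequence $M_j(t)$ is bounded for each $t\in I=(a,b)$. Let $\gamma_j$ be the inverse of $\Phi_j|_{(0,R]}$, extended to $\mathbb R$ by the constants $0$ and $R$. Then, along a subsequence, $\gamma_j\to\gamma$ pointwise and, for every $t\in I$,*

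$$w_j(t)\to w(t)\text{ in }L_1,\qquad y_j(t)\rightharpoonup y(t)\text{ in }L_2,\qquad M_j(t)\to M(t)=\sup w(t).$$

*The $w_j$ are uniformly bounded on compact subintervals of $I$. The limits satisfy (2) and (6), and $M$ is strictly increasing on $I$.*

*Proof.* For $\tau<t$ in $I$, the average of $w_j$ over $[\tau,t]$ has maximum at least $M_j(\tau)$. By elliptic estimates its oscillation is at most $C/(t-\tau)$. Hence

$$M_j(\tau)-C/(t-\tau)\le w_j(t)\le M_j(t).$$

Helly's selection argument applies to $\gamma_j$ and, by Lemma 3.2, to the monotone maps $t\mapsto w_j(t)$. The $y_j$ are bounded and equicontinuous in $L_1$, since $\|y_j(t)-y_j(\tau)\|_{L_1}=|D|(m(t)-m(\tau))$. This gives the stated convergences and (2).

At points where a subsequence of $w_j(t)$ converges to $w(t)$, all limit points of the corresponding $y_j=\gamma_j(w_j)$ lie in $[\gamma(w-),\gamma(w+)]$. This gives (6), and Theorem 3.1 applies. ∎

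**Theorem 3.2.** *Let $0=t_0<\dots<t_N\le T$ and $0=s_0<\dots<s_N$, with $s_k>m(t_k)$ for $k\ge1$. Then there is a smooth law with $h_\Phi(t_k)=s_k$ for all $k$. There is also a regular law with this property whose conductivity is constant on each $(s_{k-1},s_k)$.*

*Proof.* We take $\lambda=\exp(\theta_k\chi_k)$ on $(s_{k-1},s_k)$ and $\lambda=1$ elsewhere. Here either $\chi_k\equiv1$, or $\chi_k$ is smooth, positive, and flat at both endpoints. We choose the numbers $\theta_k$ successively. By causality, later choices do not affect earlier values of $h_\Phi$.

At step $k$ put $\lambda=1$ above $s_k$. By (D), $h_\Phi(t_k)$ is continuous in $\theta_k$. Fix $s$ with $\max(s_{k-1},m(t_k))<s<s_k$. As $\theta_k\to+\infty$ we have $\Phi(s_k)-\Phi(s)\to\infty$, so (5) forces $h_\Phi(t_k)<s_k$.

Suppose that $h_\Phi(t_k)\le s_k$ along a sequence $\theta_k\to-\infty$. Then $\Phi(s_k)-\Phi(s_{k-1})\to0$, so $M$ converges to a constant on $(t_{k-1},t_k)$. This contradicts Corollary 3.1. The intermediate value theorem now supplies $\theta_k$. ∎

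We can now prove the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

*(a) For every $h\in H$ there is a law $\Phi$ for which (1) has a solution with $h_\Phi=h$ on $[0,T]$.*

*(b) Whenever (1) has a solution, $h_\Phi$ is continuous and strictly increasing, $h_\Phi(0)=0$ and $h_\Phi\ge m$. If $\Phi$ is locally Lipschitz on $(0,\infty)$, then $h_\Phi\in H$.*

*Proof.* (a) Extend the data to $[0,T+1]$ by $g(t)=g(T)$ and $h(t)=h(T)+m(t)-m(T)$. Put $R=h(T+1)$. By Theorem 3.2 there are regular laws $\Phi_j$ whose peak temperatures $h_j$ agree with $h$ on uniform grids of $[0,T+1]$ with mesh tending to zero. By monotonicity, $h_j\to h$ uniformly. Subtract constants from the $\Phi_j$ so that $M_j(T+1)=0$.

Fix $\tau>0$. Since $h-m$ has a positive minimum on $[\tau,T+1]$, there are $\varepsilon,\delta>0$ such that, for large $j$,

$$h_j(t)-m(t')\ge\varepsilon\quad\text{whenever }\tau\le t\le t'\le\min(t+\delta,T+1).$$

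Then (5), with $s=h_j(t)$, gives $M_j(t')-M_j(t)\le CR/\varepsilon$. Finitely many such steps show that $M_j(\tau)$ is bounded. So Corollary 3.1 applies on $I=(0,T+1)$. The limit $y$ is nondecreasing with mean $m(t)$. Hence it is continuous in $L_1$ and tends to $0$ as $t\to0$.

From $\gamma_j(M_j)=h_j$ we get $\gamma(M-)\le h\le\gamma(M+)$. As $M$ is strictly increasing, $h(t')\le\gamma(M(t))\le h(t'')$ for $t'<t<t''$. Thus

$$\gamma(M(t))=h(t),\qquad t\in I.\tag{9}$$

The range of $\gamma$ lies in $[0,R]$ and contains $(0,R)$. Therefore $\gamma$ is continuous and $y=\gamma(w)$.

Next we show that $M$ is continuous. The one-sided limits $w^\pm=w(t\pm)$ belong to $\mathcal S$ and satisfy $\sup w^\pm=M(t\pm)$ and $\gamma(w^\pm)=y(t)$. By (9), $\gamma(k)\ge h(t)$ exactly when $k\ge M(t-)$. If $M(t+)>M(t-)$, then $y(t)\ge h(t)$ on a set of positive measure. On that set the subharmonic function $w^-$ equals its supremum, so it is constant in $D$. Then $y(t)\equiv h(t)$, contrary to $h(t)>m(t)$.

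Define $\Phi=M\circ h^{-1}$ on $(0,h(T)]$ and extend it with slope one. This is a law. Put $M_0=M(0+)$. For $t\le T$, (9) shows that $w=\Phi(y)$ wherever $w\ge M_0$.

It remains to prove that $w\ge M_0$ when $M_0$ is finite. In that case $\gamma_j(M_0)\to\gamma(M_0)=0$. Test the equation for $y_j$ with $(M_0-w_j)_+$. Since $g\ge0$,

$$\int_\tau^T\!\!\int_D|\nabla(M_0-w_j)_+|^2\le\int_D\int_{y_j(\tau)}^{y_j(T)}(M_0-\Phi_j(s))_+\,ds\,dx\le C_\tau\gamma_j(M_0)\to0.$$

So $(M_0-w(t))_+$ is constant in $x$ for a.e. $t$. The constant is zero, because $\sup w(t)>M_0$. Hence $y$ solves (1), and $h_\Phi=\gamma(M)=h$.

(b) On $(0,T]$ the function $M$ is continuous by Lemma 3.2. It is strictly increasing by Theorem 3.1, with $\gamma$ the truncated inverse of $\Phi$. So $h_\Phi$ has both properties there, and clearly $h_\Phi\ge m$. For $s>0$, (4) gives

$$M(t)\le\Phi(s)+C\varepsilon^{-n/2}\|(w(t)-\Phi(s))_+\|_{L_1}+C\sqrt\varepsilon .$$

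Letting $t\to0$ and then $\varepsilon\to0$ gives $h_\Phi(0+)\le s$. Thus $h_\Phi(0+)=0$.

Let $\Phi$ be locally Lipschitz, and suppose that $h_\Phi(t_0)=m(t_0)$ for some $t_0>0$. Then $y(t_0)$ is constant. For $t<t_0$, the function $Z=\int_t^{t_0}(w(t_0)-w)\,dt'$ is nonnegative and satisfies $-\Delta Z=u(t)$, where $u=y(t_0)-y\ge0$. Let $\varphi>0$ be the first Dirichlet eigenfunction of $D$. Since $\partial_\nu\varphi\le0$, Green's formula gives

$$\int_Du(t)\varphi\le C\int_DZ\varphi .$$

We need $w(t_0)-w\le Cu$ for $t\in[t_0/2,t_0]$. Where $y\ge y(t_0)/2$ this follows from the Lipschitz condition. Elsewhere it follows from the boundedness of $w$. Hence $\int_Du(t)\varphi\le C\int_t^{t_0}\int_Du\varphi$, and Gronwall's lemma gives $u=0$ on $[t_0/2,t_0]$. This is impossible, because $m$ is strictly increasing. ∎

Let $K\subset L_2(0,T)$ be the closed convex set of nondecreasing functions $h$ with $m\le h\le r_2$. Let $h^*$ be the orthogonal projection of $f_0$ onto $K$.

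**Corollary 3.2.** *The infimum in (3), over all laws or over smooth laws only, equals $\|h^*-f_0\|_{L_2}^2$. Every admissible law satisfies*

$$\|h_\Phi-h^*\|_{L_2}^2\le J(\Phi)-\inf J.\tag{10}$$

*An optimal law exists if $h^*\in H$. None exists if $h^*$ has a jump or is constant on an interval.*

*Proof.* Admissible peak temperatures lie in $K$. For $h\in K$ and $0<\varepsilon<1$, the function $(1-\varepsilon)h+\varepsilon r_2m/m(T)$ is strictly increasing, exceeds $m$ for $t>0$, and is at most $r_2$. Interpolate it by Theorem 3.2 on fine grids that contain $T$. This shows that the peak temperatures of admissible smooth laws are dense in $K$. Now (10) is the projection inequality, and the remaining assertions follow from Theorem 3.3. ∎

## 4. The Uniqueness Theorem

Throughout this section $D=(0,1)$, $g(0,t)=0$ and $g(1,t)=1$, so that $m(t)=t$.

Even here, regular laws do not produce all of $H$. For $0<a<\pi/2$ and $2ka\tan a=1$, the law $\Phi=k\log s$ has the solution $y=2ka^2t/\cos^2(ax)$. Its peak temperature $2at/\sin2a$ is linear, which Theorem 4.1 excludes for regular laws.

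Let $H_0$ be the set of $h\in H$ for which $h^2$ is bi-Lipschitz on $[0,T]$. Equivalently, $h\in H$ is absolutely continuous and $\sqrt t\,h'(t)$ lies between positive constants. Thus $H_0$ is convex.

For a smooth law, $y$ is smooth on $[0,1]\times(0,T]$ by (A) and Schauder theory. The function $w_t\ge0$ solves a linear parabolic equation with homogeneous Neumann conditions, and $\int y_t\,dx=1$. So $y_t>0$ by the strong maximum principle. Hence $w_x$ increases strictly from $0$ to $1$ along the rod, and

$$0<l(t):=y(0,t)<t<y(1,t)=h_\Phi(t)=:h(t).$$

As in the classical Crocco transformation, we regard the flux as a function of temperature. Define $Q(s,t)$ for $l(t)\le s\le h(t)$ by $w_x=Q(y,t)$. The chain rule gives $w_t=QQ_s$ and

$$\lambda(s)Q_t=Q^2Q_{ss},\qquad Q(l,t)=0,\qquad Q(h,t)=1,\qquad M'(t)=Q_s(h,t).\tag{11}$$

**Lemma 4.1.** *Let $\Phi\in V(\nu_0,\mu_0)$ be smooth and let $p>0$. Then*

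$$Q_{ss}\le0,\qquad1-Q\le\frac{h-s}{h-t},\qquad M'\le\frac1{h-t}.\tag{12}$$

*If $h(t)-pt$ attains its minimum over $[0,t_0]$ at $t_0>0$, then*

$$M'(t_0)\ge2\mu_0p\,e^{-4\mu_0ph(t_0)}.\tag{13}$$

*For every $\Phi\in V(\nu_0,\mu_0)$, smooth or not, and $0\le a<b\le T$,*

$$(h-t)^2\le\frac{2t}{\nu_0},\qquad M(b)-M(a)\le\int_a^b\frac{dt}{h-t},\tag{14}$$

$$M(b)-M(a)\ge2\mu_0e^{-4\mu_0ph(b)}\min_{0\le t\le a}\big[p(b-t)-h(b)+h(t)\big].\tag{15}$$

*Proof.* Let $Q^\delta=Q(s,t+\delta)$ and $e=Q^\delta-Q$ on the set $\{l(t+\delta)\le s\le h(t),\ t\le T-\delta\}$. This set is compact and avoids $t=0$ and $s=l(t)$, so $Q_{ss}$ is bounded on it. We have $e\le0$ on both bounding curves, and

$$\lambda e_t=(Q^\delta)^2e_{ss}+(Q^\delta+Q)Q_{ss}\,e.$$

The maximum principle gives $e\le0$. Hence $Q_t\le0$ and $Q_{ss}\le0$. Concavity and $l<t$ give the rest of (12).

For (13), put $\alpha=4\mu_0p$ and $\ell(t)=h(t_0)+p(t-t_0)$, so that $\ell\le h$ on $[0,t_0]$. Let

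$$E(s,t)=\tfrac12e^{-\alpha h(t_0)}\big(e^{\alpha(\ell(t)-s)}-1\big).$$

For $t\le t_0$ we have $E<\frac12$. The difference $E-(1-Q)$ is nonpositive at $s=l$ and $s=h$, and its upper limit as $t\to0$ is nonpositive. Where it is positive we have $Q>\frac12$, and hence $\lambda E_t<Q^2E_{ss}$. So it has no positive maximum, and $E\le1-Q$. Equality holds at $(h(t_0),t_0)$. Comparing the $s$-derivatives there gives (13).

Both parts of (14) follow by integrating $\nu_0h'\le M'\le1/(h-t)$.

For (15), let $r(t)=\min_{t'\le t}(h(t')-pt')$. Almost everywhere $-p\le r'\le0$, and $r'=0$ unless (13) applies at $t$. Hence $M'\ge-2\mu_0e^{-4\mu_0ph(b)}r'$ on $(a,b)$, and integration gives (15).

By (D), inequalities (14) and (15) extend to all of $V(\nu_0,\mu_0)$. ∎

**Theorem 4.1.** *A function $h$ is the peak temperature of a regular law if and only if $h\in H_0$. If*

$$c_1\le(h^2)'\le C_1,\qquad h-t\ge\kappa h\tag{16}$$

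*with positive constants, the law can be chosen in a class $V(\nu_0,\mu_0)$ depending only on $c_1,C_1,\kappa$. Conversely, all laws in $V(\nu_0,\mu_0)$ satisfy (16) with constants depending only on $\nu_0,\mu_0,T$.*

*Proof. Necessity.* By (D) it suffices to prove (16) for smooth laws. The function $W=\int_0^tw\,dt'\ge0$ satisfies $0\le W_{xx}\le h$, $W_x(0,t)=0$ and $W_x(1,t)=t$. Hence

$$\mu_0th\ge W(1,t)\ge t^2/(2h).$$

So $h-t\ge h/2$ for $t\le1/(8\mu_0)$. For larger $t$, a uniform bound $h-t\ge\kappa h$ follows from Theorem 3.3(b), (D) and the compactness of $V(\nu_0,\mu_0)$.

Now (12) gives $(h^2)'=2hM'/\lambda(h)\le2/(\kappa\nu_0)=:C_1$. Consequently (13) applies at every $t_0$ with $p=C_1/h(t_0)$. It gives $(h^2)'\ge4C_1e^{-4\mu_0C_1}$.

*Sufficiency.* Every $h\in H_0$ satisfies (16) with some constants. Let $\delta=T/N$, $t_k=k\delta$ and $s_k=h(t_k)$. Since $s_1^2\ge c_1\delta$, for large $N$ we have $\delta\le\kappa s_1/2$. Take the interpolating law of Theorem 3.2 with constant values $\lambda_k$ on $(s_{k-1},s_k)$ and the value $1$ above $s_N$. Then

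$$\lambda_k(s_k-s_{k-1})=M(t_k)-M(t_{k-1}),\qquad\frac{c_1\delta}{2s_k}\le s_k-s_{k-1}\le\frac{C_1\delta}{s_k}.$$

By causality and the first part of (14), $\lambda_1\le2\delta/(s_1-\delta)^2\le2/(\kappa^2c_1)$. For $k\ge2$ we have $h_\Phi-t\ge\kappa s_{k-1}/2$ on $[t_{k-1},t_k]$. The second part of (14) then gives

$$\lambda_k\le\frac{4s_k}{\kappa c_1s_{k-1}}\le\frac4{\kappa c_1}\Big(\frac{2C_1}{c_1}\Big)^{1/2}.$$

Thus $\lambda\le\mu_0$ with $\mu_0$ independent of $N$.

For $t\le t_{k-1}$, comparison with the nearest grid point to the left gives

$$s_k-h_\Phi(t)\le C_1(t_k-t+\delta)/s_k\le2C_1(t_k-t)/s_k.$$

Apply (15) with $a=t_{k-1}$, $b=t_k$ and $p=3C_1/s_k$. The minimum there is at least $C_1\delta/s_k$, so $\lambda_k\ge2\mu_0e^{-12\mu_0C_1}$.

All the interpolating laws therefore lie in one class $V(\nu_0,\mu_0)$. By (D), any limit point as $N\to\infty$ has peak temperature $h$. ∎

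Uniqueness rests on a contraction property in the logarithmic metric of Thompson [16].

**Theorem 4.2.** *There is $\varrho=\varrho(\nu_0,\mu_0,T)<1$ such that, for $\Phi_0,\Phi_1\in V(\nu_0,\mu_0)$ and $0<t\le T$,*

$$\Big|\log\frac{M_1(t)}{M_0(t)}\Big|\le\varrho\,d,\qquad\text{where } d=\sup_{s>0}\Big|\log\frac{\Phi_1(s)}{\Phi_0(s)}\Big|.$$

*Proof.* Let $\Phi$ be a smooth law and $\psi$ a smooth function vanishing near $0$. A dot denotes the derivative with respect to the law in the direction $\psi$. The perturbation does not affect small times. So the derivative exists and is smooth, by the implicit function theorem in Hölder spaces. It vanishes for small $t$ and satisfies

$$\dot y_t=\dot w_{xx},\qquad\dot w=\lambda(y)\dot y+\psi(y),\qquad\dot w_x|_{x=0,1}=0.$$

The quantity $\dot M[\psi]=\dot w(1,t)$ is linear in $\psi$. Put $N=\int_0^x\dot y\,dx'$. Then $N_t=\dot w_x$, and $N=0$ at both ends of the rod.

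*Step 1: $\psi\ge0$ implies $\dot M[\psi]\ge0$.* For $x>0$ let $\sigma=w_t/w_x=Q_s$ be the speed of the isotherms. It is positive, and $\sigma_x\le0$ by (12). Put $L=\partial_t-\lambda(y)\partial_x^2$. Every function of $y$ is annihilated by $\partial_t-\sigma\partial_x$. Cross-differentiating

$$(\log w_x)_x=\sigma/\lambda,\qquad(\log w_x)_t=\sigma_x+\sigma^2/\lambda$$

therefore gives $L\sigma=2\sigma\sigma_x$. Moreover,

$$L\dot w=(\lambda'\dot y+\psi')y_t=\sigma(\lambda'\dot y+\psi')y_x=\sigma LN.$$

Hence $F=\dot w-\sigma N$ satisfies

$$LF=2\sigma_x(\lambda\dot y-\sigma N)=2\sigma_x\big(F-\psi(y)\big).\tag{17}$$

Since $w_{xx}>0$, the function $F$ extends continuously to $x=0$, where $\sigma N\to\lambda\dot y$ and $F=\psi(y)\ge0$. At $x=1$ we have $F=\dot M$ and $F_x=-(\sigma/\lambda)(F-\psi(y))$.

Suppose that $e^{-t}F$ has a negative minimum. It cannot lie at $x=1$, where we would have $F_x>0$. At an interior point we would have $LF<0$, while the right side of (17) is nonnegative. So $F\ge0$.

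*Step 2: a strict bound.* Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. Let $\psi_\varepsilon(s)=\chi(s/\varepsilon)\Phi(s)$. Then $\psi_\varepsilon'\ge0$, and $\psi_\varepsilon'=\lambda$ for $s\ge\varepsilon$. In the variables $(s,t)$, the corresponding $N$ satisfies

$$\lambda N_t-Q^2N_{ss}=Q\psi_\varepsilon',\qquad\dot M[\psi_\varepsilon]=\psi_\varepsilon(h)+N_s(h,t).$$

With $\kappa$ from (16), set

$$P=\varepsilon_0h^{-2}(h-s)\big(s-(1-\kappa/2)h-\varepsilon\big)_+^3 .$$

This function vanishes at $s=l$, at $s=h$, and for small $t$. On its support $s\ge\varepsilon$, and $Q\ge\frac12$ by (12). By (16), $|P_t|+|P_{ss}|\le C\varepsilon_0$. So we can choose $\varepsilon_0>0$, depending only on $T$ and the bounds of $\lambda$, such that $\lambda P_t-Q^2P_{ss}\le Q\psi_\varepsilon'$ everywhere.

The maximum principle gives $N\ge P$. If $\varepsilon\le\kappa h(t)/4$, it follows that $N_s(h,t)\le-\varepsilon_0(\kappa/4)^3h$. Since $M\le h\sup\lambda$,

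$$\dot M[\psi_\varepsilon](t)\le\varrho M(t),\tag{18}$$

where $\varrho<1$ depends only on $T$ and the bounds of $\lambda$.

*Step 3: integration along a path of laws.* Replace $\Phi_i$ by $\int\Phi_i(rs)\phi(r)\,dr$, where $\phi$ is a smooth probability density of mean one supported near $1$. Then replace the result by $(1-\chi(s/\delta))\nu_0s+\chi(s/\delta)\Phi_i(s)$. Neither operation increases $d$. The new laws are smooth, lie in $V(\nu_0,C\mu_0)$, and approximate the original ones. By (D) we may thus assume that $\Phi_0,\Phi_1$ are smooth and coincide near $0$.

The smooth laws $\Phi_\theta=\Phi_0^{1-\theta}\Phi_1^\theta$, $0\le\theta\le1$, have conductivity bounds depending only on $\nu_0,\mu_0$. The function $\partial_\theta\Phi_\theta$ vanishes near $0$. So for small $\varepsilon$ we have $|\partial_\theta\Phi_\theta|\le d\,\chi(s/\varepsilon)\Phi_\theta$. Step 1 and (18) give $|\partial_\theta M_\theta(t)|\le\varrho\,d\,M_\theta(t)$. Integration in $\theta$ finishes the proof. ∎

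**Theorem 4.3.** *Let $\Phi_0,\Phi_1\in V(\nu_0,\mu_0)$ have peak temperatures $h_0,h_1$, and let $s^*=\min(h_0(T),h_1(T))$. Then*

$$\sup_{0<s\le s^*}\Big|\log\frac{\Phi_1(s)}{\Phi_0(s)}\Big|\le\frac{\mu_0}{\nu_0(1-\varrho)}\sup_{0<t\le T}\Big|\log\frac{h_1(t)}{h_0(t)}\Big|.\tag{19}$$

*In particular, each $h\in H_0$ is produced by a regular law that is unique, among regular laws, on $[0,h(T)]$.*

*Proof.* Redefine $\Phi_i(s)=s\Phi_i(s^*)/s^*$ for $s>s^*$. The laws stay in $V(\nu_0,\mu_0)$, and $d$ becomes the left side of (19). Given $0<s\le s^*$, choose $t$ with $\max(h_0(t),h_1(t))=s$. By causality the redefinition has no effect up to this time.

We have $M_i(t)=\Phi_i(h_i(t))$, and $\log\Phi_i$ is Lipschitz as a function of $\log s$ with constant $\mu_0/\nu_0$. Theorem 4.2 therefore gives

$$\Big|\log\frac{\Phi_1(s)}{\Phi_0(s)}\Big|\le\varrho\,d+\frac{\mu_0}{\nu_0}\Big|\log\frac{h_1(t)}{h_0(t)}\Big|.$$

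Taking the supremum over $s$ proves (19). Existence is Theorem 4.1. ∎

**Corollary 4.1.** *Consider (3) over all regular laws, with $\nu_0,\mu_0$ not fixed in advance. For every $f_0\in L_2(0,T)$, an optimal law exists if and only if $h^*\in H_0$, and it is then unique on $[0,h^*(T)]$. Every local minimizer, with respect to uniform convergence of $\Phi$ on $[0,r_2]$, is a global minimizer.*

*Proof.* The first assertion follows from Corollary 3.2 and Theorems 4.1 and 4.3.

Let $\Phi_0$ be a local minimizer and $\Phi_1$ an admissible regular law. The functions $h_\theta=(1-\theta)h_0+\theta h_1\le r_2$ satisfy (16) uniformly in $\theta$. By Theorem 4.1 they are produced by laws $\Phi_\theta$ in one class $V(\nu_0,\mu_0)$, which we may take to contain $\Phi_0$. Above $h_\theta(T)$ we let $\Phi_\theta'=\Phi_0'$.

Since $h_1/h_0$ is bounded, (19) shows that $\Phi_\theta\to\Phi_0$ uniformly as $\theta\to0$. The convex function $\theta\mapsto J(\Phi_\theta)$ thus has a local minimum at $0$. Hence $J(\Phi_0)\le J(\Phi_1)$. ∎

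## 5. Conclusion

Under a nonnegative, nondecreasing flux, every curve in $H$ is the peak temperature of some conduction law, in every smooth bounded domain. For the rod under constant flux, regular laws, taken on the attained range, correspond bijectively to the convex set $H_0$, and the inverse map satisfies the Lipschitz estimate (19).

Two questions are not settled here. One is whether Theorems 4.1 and 4.3 have analogues in general domains. The other is whether a law that is not locally Lipschitz can give $h_\Phi(t)=m(t)$ at a positive time.
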